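\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\Bbar}{\overline B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Average Regret in the Multi-Secretary Problem via\\ the Entropy of Support Gaps}
\author{Claude}
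\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One gap in the support of the value distribution raises the regret of the multi-secretary problem to order $(\log T)^2$ at a critical capacity. We ask what an arbitrary family of gaps does when the regret is averaged over all capacities, and we find that the answer is an entropy. For every bounded distribution and every horizon, the average regret lies between one half and one times a weighted entropy of the quantile spacings, up to a universal additive constant. Neither factor can be improved. Among distributions on a given closed set with endpoints $0$ and $1$, the worst average regret is $\frac14\sum_jG_j\log(1/G_j)+O(1)$, where the $G_j$ are the gap lengths, provided the set has measure zero. Otherwise it is infinite. The supports that guarantee bounded average regret are therefore exactly the Beurling--Carleson sets. Over all distributions on $[0,1]$, the worst average regret at horizon $T$ is $\frac18\log(T/\log T)+O(1)$. The proofs compare the exact Bellman recursion with a gradient flow of entropy, uniformly in the distribution.
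\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker sees independent values $V_1,\ldots,V_T$ from a known distribution $F$, one at a time, and can keep $k$ of them. Each decision is final. A prophet who sees the whole sequence keeps the $k$ largest values. The regret $B_T^\star(k)$ of this multi-secretary problem is the expected reward of the prophet minus that of the best online policy.

Known rates are organized by the support of $F$. Finite support gives bounded regret \citep{AG2019}, with a bound that deteriorates as the smallest probability shrinks. A uniform distribution gives order $\log T$ \citep{Lueker1998,Bray2024}. \citet{BKK2024} allow finitely many clusters of values separated by gaps. They prove an $O((\log T)^2)$ bound when the density is bounded below on the clusters, and polynomial bounds when it vanishes at their edges. \citet{Zhang2026a} proves matching lower bounds. In particular, a mixture of two separated uniform distributions has regret $\Omega((\log T)^2)$ when $k/T$ is the mass of the upper interval.

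These results assign two roles to a gap. One gap makes the problem harder at a capacity tuned to it. Yet a finite support, whose range consists entirely of gaps, is the easiest case. We ask for the net effect of a family of gaps, possibly infinite, when no capacity is singled out. We measure it by the \emph{average regret}
\[
 \Bbar_T(F):=\frac1T\sum_{k=1}^TB_T^\star(k).
\]
This is the optimal regret when the capacity is drawn uniformly and announced in advance. It is also the optimal regret in the sequential assignment problem of \citet{DLR1972} with worker qualities $1/T,2/T,\ldots,1$. To our knowledge, its dependence on the support has not been studied.

Normalize the support to have endpoints $0$ and $1$. Cut $[0,1]$ at the $\lceil\sqrt T\rceil$-quantiles of $F$, let $\ell_T(v)$ be the length of the piece that contains $v$, and put
\[
 \calH_T(F):=\int_0^1F(v)(1-F(v))\log\frac1{\ell_T(v)}\dd v .
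\]
This is the Shannon entropy of the lengths of the pieces, weighted by a binomial variance. Our first result, Theorem~\ref{thm:entropy}, gives a universal constant $C$ such that
\begin{equation}\label{eq:intro}
 \tfrac12\calH_T(F)-C\le\Bbar_T(F)\le\calH_T(F)+C
 \qquad\text{for all }F\text{ and }T.
\end{equation}
No density, mass, or separation condition is imposed. Both factors are optimal, even among distributions with the same support (Theorem~\ref{thm:sharp}).

Our second result removes the factor of two for the worst distribution on each support. Let $K\subseteq[0,1]$ be a closed set containing $0$ and $1$, with gaps of lengths $G_1,G_2,\ldots$. Put $\Ent(K):=\sum_jG_j\log(1/G_j)$ if $K$ has measure zero, and $\Ent(K):=\infty$ otherwise. Theorem~\ref{thm:support} shows that
\begin{equation}\label{eq:intro-support}
 \sup_{\supp F\subseteq K}\ \sup_T\ \Bbar_T(F)=\tfrac14\Ent(K)+O(1),
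\end{equation}
again with a universal error. Sets with $\Ent(K)<\infty$ are the Beurling--Carleson sets of function theory. The middle-thirds Cantor set is one, so all distributions on it, including atomless ones, obey one bound on the average regret. In contrast, some countable sets with a single limit point have infinite entropy.

Table~\ref{tab:summary} lists several consequences. The earlier bounds hold at each capacity, whereas ours concern the average. Our results do not imply the lower bounds of \citet{Zhang2026a} at individual capacities.

\begin{table}[ht]
\centering
\caption{Upper bounds inherited from earlier work, and the new results for the average regret.}
\label{tab:summary}
\small
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.22\textwidth}>{\raggedright\arraybackslash}p{0.29\textwidth}>{\raggedright\arraybackslash}X}
\toprule
Distributions & Inherited upper bound & New result\\
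\midrule
$m$ atoms of masses $p_j$ & $O(\sum_j1/p_j)$ \citep{VB2021} & worst case $\frac14\log m+O(1)$, Theorem~\ref{thm:support}\\
Two separated uniforms & $O((\log T)^2)$ \citep{BKK2024} & $c_F\log T+O_F(1)$ with $c_F$ explicit, Corollary~\ref{cor:log}\\
Any closed support $K$ & $O(\sqrt T)$ & worst case $\frac14\Ent(K)+O(1)$, Theorem~\ref{thm:support}\\
All, at a fixed horizon & $O(\sqrt T)$ & worst case $\frac18\log(T/\log T)+O(1)$, Theorem~\ref{thm:minimax}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Regret bounds by an entropy flow}

Let $x_s(v)$ count the marginal values of capacity, with $s$ periods remaining, that are at most $v$. Summing the Bellman recursion over capacities expresses $\Bbar_T$ exactly through the $L^2$ distances between $x_s$ and its fluid value $sF$. These distances are $O(\sqrt s)$. It suffices to know them within $O(s^{3/8})$ in order to know $\Bbar_T$ within $O(1)$.

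To that accuracy, $x_s$ follows the evolution $\dot z=F+\frac12\nabla\calS(z)$, where $\calS(z)$ is a discretization of the concave functional $\int F(1-F)\log z'$. Write $\omega:=2t\,\partial_t\log z'-1$ for the local rate at which the thresholds become denser. Informally, $\omega$ is near $0$ inside a gap, where the thresholds are $t^{-1/2}$ apart. It is near $1$ where $F$ has a positive density and they are $t^{-1}$ apart. Up to bounded errors, we show that
\[
 \calH_T=\iint F(1-F)\,\frac{\omega}{2}\dd v\,\frac{\mathrm dt}t,
 \qquad
 \Bbar_T=\iint F(1-F)\,\frac{\omega+\omega^2}{4}\dd v\,\frac{\mathrm dt}t .
\]
Dropping $\omega^2$ gives the lower bound in \eqref{eq:intro}. A second identity, with a square of the opposite sign, gives the upper bound. For \eqref{eq:intro-support}, we construct on each support a distribution for which $\omega^2$ supplies the missing half.

\subsection{Additional related literature}

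The threshold recursion that we start from is due to \citet{DLR1972}, and \citet{AD1972} study its first-order limit. \citet{AG2019} ask whether continuous distributions can have bounded regret, and \citet{Bray2024} shows that the uniform distribution cannot. Corollary~\ref{cor:bounded} settles the capacity-averaged form of this question for every bounded distribution. For several resources, \citet{JMZ2025}, \citet{CW2025}, and \citet{Zhang2026b} bound the regret under conditions on the mass near the acceptance cutoffs. Those conditions have no counterpart here.

The analytic tools have precedents outside online allocation. The view of diffusion as a gradient flow of entropy is due to \citet{JKO1998}. Discretization in quantile coordinates appears in \citet{GT2006}, and contraction of monotone solutions of conservation laws in transport distances appears in \citet{BBL2005}. Our lower bound differentiates the entropy production along the flow, as do the proofs of concavity of entropy power by \citet{Costa1985} and \citet{Villani2000}. The condition $\Ent(K)<\infty$ goes back to \citet{Beurling1940} and \citet{Carleson1952}. No theorem from these works is needed below.

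\subsection{Organization}

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:framework} derives the exact regret identity and compares it with the flow. Section~\ref{sec:general} proves the entropy bounds, and Section~\ref{sec:support} treats the worst distribution on a given support. Appendix~\ref{app:tracking} contains the approximation estimate. Appendix~\ref{app:sharp} shows that both factors in \eqref{eq:intro} are optimal.

\section{Model setup}\label{sec:model}

Let $\calF$ be the class of distributions on $[0,1]$ whose support contains $0$ and $1$. Atoms are allowed. The regret is unchanged by translating nonnegative values and is linear in their scale, so $\calF$ covers every nondegenerate bounded distribution. For $F\in\calF$ put
\[
 \sigma^2(v):=F(v)(1-F(v)),\qquad \Sigma:=\int_0^1\sigma^2(v)\dd v .
\]
Then $0<\sigma^2\le1/4$ on $(0,1)$.

As in \citet{Zhang2026a}, $J_s(c)$ and $\Phi_s(c)$ denote the optimal online value and the prophet value with $s$ periods and capacity $c$, and $B_s^\star(c):=\Phi_s(c)-J_s(c)$. Conditioning on the next observation gives
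\begin{equation}\label{eq:bellman}
 J_{s+1}(c)=J_s(c)+h\bigl(J_s(c)-J_s(c-1)\bigr)\quad(c\ge1),
 \qquad h(\tau):=\int_\tau^1(1-F(v))\dd v,
\end{equation}
with $J_s(0)=0$ and $J_s(c)=J_s(s)$ for $c\ge s$.

For an integer $s\ge1$, let $M=M_s:=\lceil\sqrt s\rceil$. Put $q_0:=0$, $q_M:=1$, and $q_i:=\min\{v:F(v)\ge i/M\}$ for $0<i<M$. All these points lie in $\supp F$. On the \emph{quantile cell} $[q_{i-1},q_i)$, which may be empty, we have $(i-1)/M\le F\le i/M$. Let $\ell_s(v)$ be the length of the quantile cell containing $v$, so that $\ell_1\equiv1$, and define
\[
 \calH_s(F):=\int_0^1\sigma^2\log\frac1{\ell_s}\dd v .
\]
If at most $L$ quantile cells are nonempty, then $\ell\log(r/\ell)\le r$ gives
\begin{equation}\label{eq:truncate}
 0\le\int_0^1\log\frac{\max\{\ell_s,r\}}{\ell_s}\dd v\le Lr\qquad(r>0).
\end{equation}

Throughout, $K$ is a closed subset of $[0,1]$ containing $0$ and $1$, and $\calF(K)$ consists of the $F\in\calF$ with $\supp F\subseteq K$. A \emph{gap} is a component of $[0,1]\setminus K$. Let $G_K(v)$ be the length of the gap containing $v$, with $G_K=0$ on $K$. Put
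\[
 \Ent(K):=\int_0^1\log\frac1{G_K}\dd v,
 \qquad
 \Ent_T(K):=\int_0^1\log\frac1{\max\{G_K,T^{-1/2}\}}\dd v .
\]
The first definition agrees with the one in the introduction. For $F\in\calF(K)$, no $q_i$ lies in a gap, so $\ell_s\ge G_K$.

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. If $\phi$ is Lipschitz and vanishes at $0$ and $1$, and $u$ has bounded variation, then $\int\phi\dd u=-\ip u{\phi'}$. We use this without comment. Logarithms are natural. Constants $C$ and $O(1)$ are universal unless a subscript shows a dependence.

\section{Common entropy-flow framework}\label{sec:framework}

\subsection{The Bellman recursion summed over capacities}

Define the thresholds $a_{s,j}:=J_s(s+1-j)-J_s(s-j)$ for $1\le j\le s$, with $a_{s,0}:=0$ and $a_{s,s+1}:=1$. By \eqref{eq:bellman}, $J_{s+1}(c)=J_s(c)+h(a_{s,s+1-c})$ for $0\le c\le s+1$. Taking differences in $c$ gives
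\begin{equation}\label{eq:dlr}
 a_{s+1,j+1}=a_{s,j}+\int_{a_{s,j}}^{a_{s,j+1}}(1-F)\dd v,\qquad0\le j\le s.
\end{equation}
By induction, the thresholds increase strictly in $j$, and each interval $I_{s,j}:=(a_{s,j},a_{s,j+1})$ contains exactly one threshold of the next horizon. Define
\[
 x_s(v):=\#\{1\le j\le s:a_{s,j}\le v\},\qquad y_s:=x_s-sF,\qquad m_s:=\ip{y_s}F,
\]
and let $e_s:=x_{s+1}-x_s$. On $I_{s,j}$, the function $e_s$ is the indicator of $\{v\ge a_{s+1,j+1}\}$. By \eqref{eq:dlr}, it has the same integral over $I_{s,j}$ as $F$. Consequently $g_s(v):=\int_0^v(F-e_s)$ vanishes at every $a_{s,j}$, and
\begin{equation}\label{eq:tent}
 g_s(v)=\min\Bigl\{\int_{a_{s,j}}^vF,\ \int_v^{a_{s,j+1}}(1-F)\Bigr\},\qquad v\in I_{s,j}.
\end{equation}
Since $x_s$ is constant on each $I_{s,j}$ and $e_s^2=e_s$, we obtain
\begin{equation}\label{eq:onestep}
\begin{gathered}
 \ip{x_s}{e_s-F}=0,\qquad
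 m_{s+1}-m_s=\ip F{e_s-F}=\int g_s\dd F\ge0,\\
 \ip{e_s}{e_s-F}=\Sigma-(m_{s+1}-m_s).
\end{gathered}
\end{equation}

\begin{proposition}[Exact regret identity]\label{prop:identity}
For every $s\ge1$, we have $\|y_s\|^2\le\Sigma s$ and $\Bbar_s\le m_s$. Moreover,
\begin{equation}\label{eq:identity}
 \Bbar_T=\frac1T\sum_{s=0}^{T-1}m_s=\sum_{s=1}^{T-1}\frac{\Sigma-\|y_s\|^2/s}{2(s+1)} .
\end{equation}
In particular, $\Bbar_T$ is nondecreasing and has a limit $\Bbar_\infty\in[0,\infty]$.
\end{proposition}

\begin{proof}
Put $P(x):=x(x+1)/2$. Then
\[
 \sum_{k=1}^TJ_T(k)=\sum_{j=1}^Tj\,a_{T,j}=\int_0^1\bigl(P(T)-P(x_T)\bigr)\dd v .
\]
The same calculation applies pathwise to the prophet, with $x_T(v)$ replaced by the number $X_v$ of observations at most $v$. This number is binomial, so $\E P(X_v)=\binom T2F(v)^2+TF(v)$. By \eqref{eq:onestep},
\[
 \int_0^1\bigl(P(x_{s+1})-P(x_s)\bigr)\dd v=\ip{x_s+1}{e_s}=\ip{x_s+1}F=m_s+s\|F\|^2+\ip1F .
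\]
Summing over $s<T$ and subtracting $\int\E P(X_v)\dd v$ proves the first equality in \eqref{eq:identity}.

Next, $y_{s+1}-y_s=e_s-F$ and \eqref{eq:onestep} give
\[
 \|y_{s+1}\|^2-\|y_s\|^2=\Sigma-2(s+1)(m_{s+1}-m_s).
\]
Hence $\|y_s\|^2\le\Sigma s$. Summation by parts gives $\|y_s\|^2=\Sigma s-2s(m_s-\Bbar_s)$, so $\Bbar_s\le m_s$. Finally, $\Bbar_1=0$ and $\Bbar_{s+1}-\Bbar_s=(m_s-\Bbar_s)/(s+1)$, which proves the second equality.
\end{proof}

\subsection{The entropy flow}

We use a finite-dimensional flow, so that no regularity of $F$ is needed. Fix $F\in\calF$ and $T\ge2$, and let $N\ge T^4$ be an integer. Put
\[
 v_i:=\frac iN,\qquad w_i:=\frac{\sigma^2(v_i)}N,\qquad
 \nu:=\sum_{i=1}^{N-1}w_i\delta_{v_i},\qquad \Sigma_N:=\sum_{i=1}^{N-1}w_i\le\frac14 .
\]
If $\varphi$ has supremum norm and total variation at most $A$, then
\begin{equation}\label{eq:riemann}
 \Bigl|\int\varphi\dd\nu-\int_0^1\varphi\sigma^2\dd v\Bigr|\le\frac{CA}N .
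\end{equation}
Each proof below uses finitely many estimates that hold for $N$ sufficiently large, depending on $F$ and $T$. We always take $N$ that large. The constants do not depend on $N$.

Let $\mathcal V_N\subset L^2(0,1)$ be the space of functions that are constant on each $(v_{i-1},v_i)$. Let $F_N\in\mathcal V_N$ be obtained by averaging $F$ on these intervals. It is nondecreasing, and $\|F-F_N\|^2\le1/N$. For $z\in\mathcal V_N$ with jumps $d_i>0$ at $v_1,\ldots,v_{N-1}$, define the concave function
\[
 \calS(z):=\sum_{i=1}^{N-1}w_i\log(Nd_i).
\]
Let $\gamma$ be the piecewise linear function with $\gamma(v_i)=w_i/(2d_i)$ and $\gamma(0)=\gamma(1)=0$. The derivative of $\calS$ in a direction $u\in\mathcal V_N$ is $2\int\gamma\dd u$. Thus $\nabla\calS(z)=-2\gamma'$. The \emph{entropy flow} is the solution of
\begin{equation}\label{eq:flow}
 \dot z=F_N+\tfrac12\nabla\calS(z)=F_N-\gamma',\qquad z(0)=v_i\ \text{ on }(v_{i-1},v_i).
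\end{equation}
Dots denote derivatives in $t$, and primes denote derivatives in $v$. Along the flow, put
\[
 Y:=z-tF_N,\qquad\mu:=\ip Y{F_N},\qquad\calE:=\|\dot z\|^2-\|F_N\|^2,\qquad
 \theta_i:=\frac{\dot d_i}{d_i},\qquad\omega_i:=2t\theta_i-1 .
\]
We regard $d$, $\theta$, and $\omega$ as functions on the support of $\nu$.

\begin{lemma}[Flow identities]\label{lem:flow}
The flow exists for all $t\ge0$. For $t>0$,
\begin{equation}\label{eq:apriori}
 \|Y\|^2\le1+\frac t4,\qquad \|\gamma'\|^2=\|\dot Y\|^2\le\calE\le\frac1{4t}.
\end{equation}
Moreover,
\begin{align}
 \dot\mu&=\frac{\Sigma_N-\|Y\|^2/t}{2t}-\frac{\mathrm d}{\mathrm dt}\frac{\|Y\|^2}{2t},\label{eq:id0}\\
 \dot\mu&=\int\frac\omega{2t}\dd\nu-2\Bigl\|\dot Y-\frac Y{2t}\Bigr\|^2-\frac{\mathrm d}{\mathrm dt}\frac{\|Y\|^2}{2t},\label{eq:id1}\\
 \dot\mu&=\int\frac{\omega+\omega^2}{4t}\dd\nu+\frac{\mathrm d}{\mathrm dt}(t\calE).\label{eq:id2}
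\end{align}
\end{lemma}

\begin{proof}
The vector field is smooth while all $d_i$ are positive. We have $\dot Y=-\gamma'$, so $\dot\mu=\int\gamma\dd F_N\ge0$ and $\ip z{\dot Y}=\int\gamma\dd z=\Sigma_N/2$. Therefore
\begin{equation}\label{eq:basic}
 \ip Y{\dot Y}=\frac{\Sigma_N}2-t\dot\mu,\qquad
 \dot\calS=\int\theta\dd\nu=2\ip{\dot Y}{\dot z}=2\|\dot Y\|^2+2\dot\mu .
\end{equation}
Also,
\begin{equation}\label{eq:energy}
 \calE=\|\dot Y\|^2+2\dot\mu=\dot\mu+\tfrac12\dot\calS,\qquad
 \dot\calE=2\ip{\dot z}{\ddot z}=2\sum_i\dot\gamma(v_i)\dot d_i=-\int\theta^2\dd\nu .
\end{equation}
Thus the speed $\|\dot z\|$ is nonincreasing and $\calS$ is nondecreasing. On a bounded time interval, the first fact bounds all $d_i$ above, and the second then bounds them away from zero. This proves global existence.

The first equality in \eqref{eq:basic} and $\|z(0)\|\le1$ give the bound on $\|Y\|^2$. Since $\dot\calS\ge\calE\ge0$, Cauchy--Schwarz gives $\dot\calE\le-\dot\calS^2/\Sigma_N\le-4\calE^2$. Hence $\calE\le1/(4t)$.

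Identity \eqref{eq:id0} restates the first equality in \eqref{eq:basic}. Expanding the square, the right side of \eqref{eq:id1} is
\[
 \dot\calS-\frac{\Sigma_N}{2t}-2\|\dot Y\|^2+\frac{\ip Y{\dot Y}}t,
\]
which equals $\dot\mu$ by \eqref{eq:basic}. Finally, \eqref{eq:energy} gives $\frac{\mathrm d}{\mathrm dt}(t\calE)=\dot\mu-\int(t\theta^2-\theta/2)\dd\nu$, and $t\theta^2-\theta/2=(\omega+\omega^2)/(4t)$. This proves \eqref{eq:id2}.
\end{proof}

\subsection{Comparison with the Bellman recursion}

The next estimate is proved in Appendix~\ref{app:tracking}. What matters is that its exponent is below $1/2$ and its constant does not depend on $F$.

\begin{lemma}[Uniform approximation]\label{lem:tracking}
For every integer $1\le s\le T$, we have $\|x_s-z(s)\|\le Cs^{3/8}$.
\end{lemma}

\begin{proposition}[Transfer to the flow]\label{prop:transfer}
We have $|\Bbar_T-(\mu(T)-\mu(1))|\le C$.
\end{proposition}

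\begin{proof}
By \eqref{eq:apriori} and \eqref{eq:id0},
\[
 \mu(T)-\mu(1)=\int_1^T\frac{\Sigma_N-\|Y(t)\|^2/t}{2t}\dd t+O(1).
\]
For $1\le s<T$ and $t\in[s,s+1]$, Lemma~\ref{lem:tracking} and \eqref{eq:apriori} give
\[
 \|y_s-Y(t)\|\le\|x_s-z(s)\|+s\|F-F_N\|+\|Y(t)-Y(s)\|\le Cs^{3/8}.
\]
Both $\|y_s\|$ and $\|Y(t)\|$ are $O(\sqrt s)$, so their squares differ by $O(s^{7/8})$. Also $\Sigma_N=\Sigma+O(1/N)$. The integrand therefore differs from the $s$-th term of the last sum in \eqref{eq:identity} by $O(s^{-9/8})$. These errors are summable.
\end{proof}

\section{Arbitrary distributions}\label{sec:general}

\subsection{Threshold density and quantile spacings}

We first show that the slope $Nd(s)$ of the flow is $\sqrt s/\ell_s$, up to a factor whose logarithm is bounded on average.

\begin{lemma}[Slope of the flow]\label{lem:slope}
For an integer $1\le s\le T$, let $\Lambda_s:=\log\bigl(Nd(s)\ell_s/\sqrt s\bigr)$. For $N$ sufficiently large, $\int|\Lambda_s|\dd\nu\le C$.
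\end{lemma}

\begin{proof}
Let $M$ and $q_0,\ldots,q_M$ be those of horizon $s$. It suffices to bound the integral of $\Lambda_s$ below and the integral of its positive part above.

\emph{Lower bound.} On each nonempty quantile cell $[q_{j-1},q_j)$, set
\[
 u(v):=\frac sM\Bigl(j-1+\frac{v-q_{j-1}}{q_j-q_{j-1}}\Bigr).
\]
Then $u$ is increasing and $|u-sF|\le\sqrt s$. Let $u_N\in\mathcal V_N$ be obtained by averaging $u$. By \eqref{eq:apriori}, $\|u_N-z(s)\|\le C\sqrt s$ and $\|\nabla\calS(z(s))\|\le s^{-1/2}$. Concavity therefore gives $\calS(u_N)\le\calS(z(s))+C$.

Every jump of $u_N$ is at least $s/(MN)$. The jump at $v_i$ equals $s/(MN\ell_s(v_i))$ unless $v_i$ is within $1/N$ of some $q_j$. The exceptional points have $\nu$-mass $O(M/N)$, and $s/M\ge\sqrt s/2$. For large $N$, it follows that $\calS(u_N)\ge\int\log(\sqrt s/\ell_s)\dd\nu-C$. Hence $\int\Lambda_s\dd\nu\ge-C$.

\emph{Upper bound.} Let $\phi(v)$ be the distance from $v$ to $\{q_0,\ldots,q_M\}$. Since $\log^+x\le x$,
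\[
 \Lambda_s^+\le\frac{Nd(s)(\phi+1/N)}{\sqrt s}+\log^+\frac{\ell_s}{\phi+1/N}.
\]
As $N\to\infty$, the $\nu$-integral of the second term has limit superior at most
$\frac14\int_0^1\log(\ell_s/\phi)\dd v=\frac14(1+\log2)$. Since $Nw_i\le1$, the $\nu$-integral of the first term is at most
\[
 \frac1{\sqrt s}\Bigl(-\ip{z(s)}{\phi'}+\frac1N\sum_id_i(s)\Bigr).
\]
On each quantile cell, $\phi'$ has mean zero and $F$ varies by at most $1/M$. As $|\phi'|\le1$, we get
\[
 |\ip{z(s)}{\phi'}|\le\|z(s)-sF\|+\frac sM\le C\sqrt s .
\]
Finally, $N^{-1}\sum_id_i(s)\le2N^{-1}\|z(s)\|_\infty\le2N^{-1/2}\|z(s)\|\le C$.
\end{proof}

\begin{proposition}[Regret and entropy]\label{prop:main}
For $N$ sufficiently large,
\begin{equation}\label{eq:main}
 \Bbar_T\le\calH_T+C,\qquad
 \Bbar_T=\frac12\calH_T+\int\!\!\int_1^T\frac{\omega^2}{4t}\dd t\dd\nu+O(1).
\end{equation}
\end{proposition}

\begin{proof}
By the definition of $\omega$ and because $\ell_1\equiv1$,
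\begin{equation}\label{eq:omega}
 \int_1^T\frac\omega{2t}\dd t=\log\frac{d(T)}{d(1)\sqrt T}=\log\frac1{\ell_T}+\Lambda_T-\Lambda_1 .
\end{equation}
By Lemma~\ref{lem:slope} and \eqref{eq:riemann}, the $\nu$-integral of this expression is $\calH_T+O(1)$. Integrate \eqref{eq:id1} and \eqref{eq:id2} over $[1,T]$. The boundary terms are bounded by \eqref{eq:apriori}, and Proposition~\ref{prop:transfer} completes the proof.
\end{proof}

\subsection{The entropy bounds}

For $T\ge2$, define the local exponent
\[
 \alpha_T(v):=\frac2{\log T}\log\frac1{\max\{\ell_T(v),T^{-1/2}\}}\in[0,1].
\]
By \eqref{eq:truncate}, $\calH_T=\frac12\log T\int_0^1\sigma^2\alpha_T\dd v+O(1)$. The following theorem contains \eqref{eq:intro}.

\begin{theorem}[Entropy bounds]\label{thm:entropy}
There is a universal constant $C$ such that, for all $F\in\calF$ and $T\ge2$,
\[
 \frac12\calH_T(F)+\frac{\log T}4\int_0^1\sigma^2\alpha_T^2\dd v-C\ \le\ \Bbar_T(F)\ \le\ \calH_T(F)+C .
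\]
The two bounds differ by $\frac14\log T\int_0^1\sigma^2\alpha_T(1-\alpha_T)\dd v+O(1)$.
\end{theorem}

\begin{proof}
The upper bound is in \eqref{eq:main}. For the lower bound, use $\omega^2\ge2\alpha_T\omega-\alpha_T^2$, identity \eqref{eq:omega}, and $\log(1/\ell_T)\ge\frac12\alpha_T\log T$. They give
\[
 \int_1^T\frac{\omega^2}{4t}\dd t\ge\frac{\log T}4\alpha_T^2-|\Lambda_T|-|\Lambda_1| .
\]
Integrate against $\nu$, and apply Lemma~\ref{lem:slope}, \eqref{eq:riemann}, and \eqref{eq:main}.
\end{proof}

\begin{corollary}[Criterion for bounded average regret]\label{cor:bounded}
Let $F\in\calF$ have support $K$, and put $\calH_\infty(F):=\int_0^1\sigma^2\log(1/G_K)\dd v$. Then $\calH_T(F)\to\calH_\infty(F)$, and
\[
 \tfrac12\calH_\infty(F)-C\le\Bbar_\infty(F)\le\calH_\infty(F)+C .
\]
Thus the average regret is bounded if and only if $\calH_\infty(F)<\infty$. If $F$ has atoms at $0$ and $1$, this is equivalent to $\Ent(K)<\infty$, whatever the probabilities.
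\end{corollary}

\begin{proof}
Since $\ell_T\ge G_K$, we have $\calH_T\le\calH_\infty$. Any open interval that meets $K$ has positive mass, so it contains one of the points $q_i$ for all large $T$. Hence $\ell_T(v)\to G_K(v)$ at every $v\in(0,1)$ that is not an endpoint of a gap. Fatou's lemma gives $\calH_T\to\calH_\infty$, and Theorem~\ref{thm:entropy} gives the bounds. If there are atoms at both ends, then $\sigma^2$ is bounded away from zero on $(0,1)$.
\end{proof}

\begin{corollary}[The coefficient of $\log T$]\label{cor:log}
Let $F\in\calF$ have support $K$, and put $c_F:=\frac12\int_K\sigma^2\dd v$. If $F'>0$ at Lebesgue-almost every point of $K$, then $\Bbar_T(F)/\log T\to c_F$. For a mixture of two separated uniform distributions, $\Bbar_T(F)=c_F\log T+O_F(1)$.
\end{corollary}

\begin{proof}
Off $K$ we have $\ell_T\ge G_K>0$, so $\alpha_T\to0$. If $F'(v)>0$, then $\sqrt T\ell_T(v)$ is bounded, so $\alpha_T(v)\to1$. Theorem~\ref{thm:entropy} and dominated convergence prove the first claim. For the two-uniform mixture, $\alpha_T=O_F(1/\log T)$ on the gap. On $K$ we have $1-\alpha_T=O_F(1/\log T)$ outside a set of measure $O_F(T^{-1/2})$. Both bounds in the theorem are then $c_F\log T+O_F(1)$.
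\end{proof}

\section{The worst distribution on a given support}\label{sec:support}

\subsection{Candidate distribution}

Fix $K$ and $\delta\in(0,1]$. With probability $1-\delta$, let $V$ be $0$ or $1$ with equal chances. With probability $\delta$, draw a uniform point of $[0,1]$. Keep it if it lies in $K$, and otherwise round it to an endpoint of its gap in the way that preserves its mean. Call the resulting distribution $F_{K,\delta}$. Its support is $K$.

Let $\psi(v):=\frac\delta2(v-a)(b-v)$ on each gap $(a,b)$, and let $\psi:=0$ on $K$. Then $\psi$ is Lipschitz, $0\le\psi\le\delta G_K^2/8$, and
\begin{equation}\label{eq:rounded}
 F_{K,\delta}(v)=\frac{1-\delta}2+\delta v+\psi'(v)\qquad\text{for almost every }v\in(0,1).
\end{equation}
On $[0,1)$ we have $|F_{K,\delta}-\frac12|\le\delta/2$. Hence $\sigma^2\ge(1-\delta^2)/4$, and at most $\delta M_s+2$ quantile cells of horizon $s$ are nonempty.

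\begin{lemma}[Maximum principle]\label{lem:max}
For $F=F_{K,\delta}$ and $t>0$, the flow satisfies $\gamma(v_i)\le\psi(v_i)+1/(8\delta t)$ for all $i$.
\end{lemma}

\begin{proof}
Let $\psi_N$ be the piecewise linear interpolant of $\psi$ on the grid. By \eqref{eq:flow} and \eqref{eq:rounded}, the step function $\dot z+(\gamma-\psi_N)'$ has all its jumps equal to $\delta/N$. Let $\chi(t):=\max_{0\le i\le N}(\gamma(v_i)-\psi(v_i))$. This function is nonnegative and locally Lipschitz.

Suppose that $\chi(t)>0$. A maximizing index $i$ is then interior, and the jump of $(\gamma-\psi_N)'$ at $v_i$ is nonpositive. Hence $\dot d_i\ge\delta/N$, and
\[
 \dot\gamma(v_i)=-\frac{2\gamma(v_i)^2}{w_i}\,\dot d_i\le-8\delta\gamma(v_i)^2\le-8\delta\chi(t)^2 .
\]
Thus $\dot\chi\le-8\delta\chi^2$ almost everywhere on $\{\chi>0\}$. This implies $\chi(t)\le1/(8\delta t)$.
\end{proof}

\begin{proposition}[Regret of the candidate]\label{prop:rounded}
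For every $K$, every $\delta\in(0,1]$, and every $T\ge\max\{2,\delta^{-2}\}$,
\[
 \Bbar_T(F_{K,\delta})=\int_0^1\sigma^2\log\frac1{\max\{G_K,\,1/(\delta\sqrt T)\}}\dd v+O(1).
\]
\end{proposition}

\begin{proof}
Put $s_0:=\lceil\delta^{-2}\rceil\le2\delta^{-2}$ and $r:=\sqrt{s_0/T}\le1$. The displayed integral differs by $O(1)$ from
\[
 \calG:=\int_0^1\sigma^2\log\frac1{\max\{G_K,r\}}\dd v .
\]
Since $\ell_T\ge G_K$ and $(\delta M_T+2)r\le5$, inequality \eqref{eq:truncate} gives $\calH_T\le\calG+C$. Hence $\Bbar_T\le\calG+C$.

For the lower bound, put $t_i:=s_0/\max\{G_K(v_i),r\}^2\in[s_0,T]$. Then $\delta G_K(v_i)^2\le2/(\delta t_i)$. At time $t_i$, Lemma~\ref{lem:max} therefore gives $\gamma(v_i)\le1/(2\delta t_i)$, so that
\[
 Nd_i(t_i)\ge\sigma^2(v_i)\,\delta t_i\ge\sigma^2(v_i)\,t_i/\sqrt{s_0}.
\]
Use $\omega_i^2\ge2\omega_i-1$ on $[s_0,t_i]$ and $\omega_i^2\ge0$ elsewhere. This yields
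\begin{align*}
 \int_1^T\frac{\omega_i^2}{4t}\dd t
 &\ge\log\frac{d_i(t_i)}{d_i(s_0)}-\frac34\log\frac{t_i}{s_0}\\
 &\ge\frac14\log\frac{t_i}{s_0}+\log\sigma^2(v_i)-\log\frac{Nd_i(s_0)}{\sqrt{s_0}} .
\end{align*}
We integrate the last three terms against $\nu$. Only finitely many gaps are longer than $r$, so \eqref{eq:riemann} applies to the first term and gives $\calG/2+O(1)$ for large $N$. The second term contributes at least $-1$, because $x\log x\ge-1$. By Lemma~\ref{lem:slope}, the third contributes at least $-\calH_{s_0}-C$. At horizon $s_0$ at most five quantile cells are nonempty, so $\calH_{s_0}\le\frac14\log5$.

The two statements in \eqref{eq:main} now give
\[
 \Bbar_T\ge\tfrac12\calH_T+\tfrac12\calG-C\ge\tfrac12\Bbar_T+\tfrac12\calG-C' .
\]
Thus $\Bbar_T\ge\calG-2C'$.
\end{proof}

\subsection{The worst-case regret}

\begin{theorem}[Worst case on a support]\label{thm:support}
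There is a universal constant $C$ such that, for every closed $K\subseteq[0,1]$ containing $0$ and $1$,
\begin{equation}\label{eq:support}
 \tfrac14\Ent(K)-C\le\sup_{F\in\calF(K)}\Bbar_\infty(F)\le\tfrac14\Ent(K)+C .
\end{equation}
Every $F\in\calF(K)$ has bounded average regret if and only if $\Ent(K)<\infty$. At each horizon $T\ge2$,
\begin{equation}\label{eq:support-T}
 \tfrac14\Ent_T(K)-\tfrac18\log(1+\Ent_T(K))-C\le\sup_{F\in\calF(K)}\Bbar_T(F)\le\tfrac14\Ent_T(K)+C .
\end{equation}
\end{theorem}

\begin{proof}
For $F\in\calF(K)$, the bounds $\sigma^2\le1/4$ and $\ell_T\ge G_K$, together with \eqref{eq:truncate}, give $\calH_T\le\frac14\Ent_T(K)+C$. Both upper bounds follow from Theorem~\ref{thm:entropy}.

Let $T\to\infty$ in Proposition~\ref{prop:rounded}. For $\delta<1$, monotone convergence gives
\begin{equation}\label{eq:candidate-limit}
 \Bbar_\infty(F_{K,\delta})\ge\frac{1-\delta^2}4\Ent(K)-C .
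\end{equation}
Letting $\delta\downarrow0$ proves \eqref{eq:support}. If $\Ent(K)=\infty$, the single distribution $F_{K,1/2}$ has unbounded average regret.

For \eqref{eq:support-T}, take $\delta^{-2}=1+\Ent_T(K)\le1+\frac12\log T\le T$. Proposition~\ref{prop:rounded} gives
\[
 \Bbar_T(F_{K,\delta})\ge\frac{1-\delta^2}4\Bigl(\Ent_T(K)-\log\frac1\delta\Bigr)-C,
\]
and $\delta^2\Ent_T(K)\le1$.
\end{proof}

Three examples illustrate the theorem. A set of $m$ points has entropy at most $\log(m-1)$, with equality for equal spacing. The worst average regret with $m$ atoms is therefore $\frac14\log m+O(1)$. The middle-thirds Cantor set has entropy $\sum_{n\ge1}2^{n-1}3^{-n}\log3^n=3\log3$. Finally, let $K$ consist of an increasing sequence and its limit, with gaps $G_j\asymp j^{-1}(\log(j+1))^{-a}$ for some $a>1$. Summing the series for $\Ent_T(K)$ shows that the worst average regret has order $(\log T)^{2-a}$ for $a<2$, order $\log\log T$ for $a=2$, and is bounded for $a>2$. By Proposition~\ref{prop:rounded}, the fixed distribution $F_{K,1/2}$ attains these orders.

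The correction term in \eqref{eq:support-T} cannot be removed, as the case $K=[0,1]$ shows.

\begin{theorem}[Worst case over all distributions]\label{thm:minimax}
For $T\ge2$,
\[
 \sup_{F\in\calF}\Bbar_T(F)=\frac18\log\frac T{\log T}+O(1).
\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:support-T} with $\Ent_T([0,1])=\frac12\log T$.

For the upper bound, let $M=M_T$, and let $l_1,\ldots,l_M$ be the lengths of the quantile cells. Let $u_i$ be the distance from $1/2$ to $[(i-1)/M,i/M]$. On the $i$-th cell, $\sigma^2\le b_i:=\frac14-u_i^2$. Put $\lambda:=\frac18\log(T/\log T)\ge\frac1{16}\log T$. The inequality $l\log(r/l)\le r$, with $r=e^{-\lambda/b_i}$, gives
\[
 b_il_i\log(1/l_i)\le\lambda l_i+e^{-\lambda/b_i}.
\]
Since $1/b_i\ge4+16u_i^2$,
\[
 \calH_T\le\lambda+e^{-4\lambda}\sum_{i=1}^Me^{-16\lambda u_i^2}
 \le\lambda+C\sqrt{\frac{\log T}T}\Bigl(1+\frac M{\sqrt\lambda}\Bigr)\le\lambda+C' .
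\]
Theorem~\ref{thm:entropy} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

After averaging over capacities, a gap of length $G$ contributes about $\frac14G\log(1/G)$ to the worst-case regret of a support of measure zero, and these contributions add. The boundary between bounded and unbounded regret is then the Beurling--Carleson condition. It differs from the boundary between discrete and continuous distributions in both directions. For an individual distribution, the weighted entropy determines the average regret up to an additive constant and a factor of two, and Appendix~\ref{app:sharp} shows that this factor is necessary. The proofs use the ordering of the thresholds on a line. Whether a similar law holds with several resources remains open.

\appendix

\section{Approximation of the Bellman recursion}\label{app:tracking}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
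By \eqref{eq:apriori}, $\|x_1-z(1)\|\le C$. Fix $1\le s<T$. For $t\in[s,s+1]$, put $x(t):=x_s+(t-s)e_s$. Then $\dot x=F-g_s'$, and
\begin{equation}\label{eq:derivative}
 \frac12\frac{\mathrm d}{\mathrm dt}\|x-z\|^2
 =\ip{x-z}{F-F_N}-\ip x{g_s'}-\ip z{\gamma'}+\ip x{\gamma'}+\ip z{g_s'} .
\end{equation}

\emph{The first three terms.} The first is at most $CTN^{-1/2}\le C/T$. By \eqref{eq:onestep}, the second equals $(t-s)\ip{e_s}{e_s-F}$, which is at most $(t-s)\Sigma$. The third is $\Sigma_N/2=\Sigma/2+O(1/N)$.

\emph{The last two terms.} Write $I_j:=I_{s,j}$ and $\Gamma_j:=\sup_{I_j}\gamma>0$. Since $\|e_s\|\le1$ and $\Gamma_j\le\gamma(a_{s,j})+\int_{I_j}|\gamma'|$,
\[
 \ip x{\gamma'}\le-\sum_{j=0}^s\gamma(a_{s,j})+\|\gamma'\|\le-\sum_{j=0}^s\Gamma_j+2\|\gamma'\| .
\]
Since $\mathrm dz=\mathrm d\nu/(2\gamma)$ and $g_s\ge0$,
\[
 \ip z{g_s'}=-\int\frac{g_s}{2\gamma}\dd\nu\le-\sum_{j=0}^s\frac1{2\Gamma_j}\int_{I_j}g_s\dd\nu .
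\]
The arithmetic-geometric mean inequality and \eqref{eq:apriori} now give
\begin{equation}\label{eq:cross}
 \ip x{\gamma'}+\ip z{g_s'}\le-\sum_{j=0}^s\Bigl(2\int_{I_j}g_s\dd\nu\Bigr)^{1/2}+s^{-1/2}.
\end{equation}

\emph{The sum over intervals.} Let $p_j$ be the length of $I_j$, and put
\[
 \pi_j:=\frac js,\qquad \rho_j:=\pi_j(1-\pi_j),\qquad \eps_j:=\int_{I_j}|F-\pi_j|\dd v .
\]
As $x_s=j$ on $I_j$, Proposition~\ref{prop:identity} gives $\sum_j\eps_j\le\|y_s\|/s\le s^{-1/2}$. Replacing $F$ by $\pi_j$ in \eqref{eq:tent} changes that expression by at most $\eps_j$, and produces a triangle of area $\rho_jp_j^2/2$. On $I_j$ we also have $g_s\le p_j$ and $|\sigma^2-\rho_j|\le|F-\pi_j|$. Hence
\[
 \int_{I_j}g_s\sigma^2\dd v\ge\rho_j\int_{I_j}g_s\dd v-p_j\eps_j\ge\tfrac12\rho_j^2p_j^2-2p_j\eps_j .
\]
By \eqref{eq:riemann}, passing from $\sigma^2\dd v$ to $\mathrm d\nu$ costs at most $C/N$. Therefore
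\[
 \sum_{j=0}^s\Bigl(2\int_{I_j}g_s\dd\nu\Bigr)^{1/2}
 \ge\sum_j\rho_jp_j-2\sum_j\sqrt{p_j\eps_j}-CTN^{-1/2}\ge\Sigma-Cs^{-1/4}.
\]
The last step uses $\sum_j\rho_jp_j\ge\Sigma-\sum_j\eps_j$ and Cauchy--Schwarz.

Substituting into \eqref{eq:derivative} and \eqref{eq:cross}, we obtain
\[
 \frac12\frac{\mathrm d}{\mathrm dt}\|x-z\|^2\le\Bigl(t-s-\frac12\Bigr)\Sigma+Cs^{-1/4}.
\]
The first term integrates to zero over $[s,s+1]$. Summing over the preceding periods gives $\|x_s-z(s)\|^2\le Cs^{3/4}$ for all $1\le s\le T$.
\end{proof}

\section{Optimality of the two factors}\label{app:sharp}

To approach the factor $1/2$, we use light atoms that divide a gap very unevenly. Such an atom can be handled by a safety stock, whose size is logarithmic in the ratio of the two parts.

\subsection{A bound through policies}

Put $A_T:=\sum_{s<T}g_s$. It is nondecreasing in $T$ and vanishes at $0$ and $1$. Let $A_\infty$ be its limit. Proposition~\ref{prop:identity} and \eqref{eq:onestep} give
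\begin{equation}\label{eq:A}
 \Bbar_\infty(F)\le\int A_\infty\dd F .
\end{equation}
Fix $v\in(0,1)$. Call it an \emph{error} to reject a value above $v$ or to accept a value below $v$. An error at value $V$ costs $|V-v|$.

\begin{lemma}[Rules without a capacity constraint]\label{lem:rule}
Suppose an online rule accepts a random number $X$ of the $T$ values and has total error cost $R$. Then $A_T(v)\le\E R+\E|X-c|$ for every real $c$.
\end{lemma}

\begin{proof}
Since the thresholds are the ordered increments of $J_T$,
\[
 A_T(v)=\int_v^1(x_T-TF)=Th(v)-\sum_{j=1}^T(a_{T,j}-v)^+
 =\min_{0\le k\le T}\{Th(v)+vk-J_T(k)\}.
\]
A policy that always accepts exactly $k$ values has expected error cost equal to $Th(v)+vk$ minus its expected reward. This cost is therefore at least $A_T(v)$.

Let $k$ be an integer median of $X$, so that $\E|X-k|\le\E|X-c|$. Follow the given rule until it has made $k$ acceptances or $T-k$ rejections. Then make the remaining decisions so that exactly $k$ values are accepted. This changes $|X-k|$ decisions, and each change costs at most $1$.
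\end{proof}

\begin{lemma}[Cost of a light atom]\label{lem:atom}
Fix $0\le a<v<b\le1$ and $\kappa\in(0,1/2)$, and put $\eta:=(b-v)/(b-a)$. Consider a sequence of distributions in $\calF$ with an atom of mass $\eps\to0$ at $v$, and atoms of mass at least $Q\eps$ at $a$ and at $b$, where $Q\to\infty$. Then
\[
 \limsup\eps A_\infty(v)\le(b-a)\,\eta\Bigl(\frac{\log(1/\eta)}{8(1-2\kappa)}+C_\kappa\Bigr).
\]
\end{lemma}

\begin{proof}
Put
\[
 \pi:=\Prob(V>v)+\kappa\eps,\qquad \lambda:=8(1-2\kappa)\eps,\qquad
 \xi:=\lambda^{-1}\log(1/\eta),\qquad n:=\lceil Q^{-1/2}\eps^{-2}\rceil .
\]
Let $T\ge n$. The estimates below are uniform in $T$.

\emph{The first $T-n$ periods.} Let $D_t$ be the number of acceptances in the first $t$ periods minus $\pi t$. Accept all values above $v$ and reject all values below $v$. In period $t+1$, accept the value $v$ if and only if $D_t<0$. No errors occur. The drift of $D_t$ is $(1-\kappa)\eps$ when $D_t<0$, and $-\kappa\eps$ otherwise.

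Let $(W_t,\zeta)$ be either $(e^{-\lambda D_t},\lambda\eps)$ or $(e^{4\kappa\eps D_t},4\kappa\eps^2)$. A Bernoulli variable $Z$ satisfies Hoeffding's bound $\E e^{u(Z-\E Z)}\le e^{u^2/8}$. In both cases, this shows that the conditional mean of $W_{t+1}/W_t$ is at most $e^{-\kappa\zeta/2}$ when $W_t>1$, and at most $e^\zeta$ always. Hence
\[
 \E W_{t+1}\le e^{-\kappa\zeta/2}\,\E W_t+e^\zeta-e^{-\kappa\zeta/2}.
\]
As $W_0=1$ and $\zeta\le8$, we get $\sup_t\E W_t\le C_\kappa$. Let $D:=D_{T-n}$ and $U:=\lceil D+\xi\rceil$. Then $\E(\eps D)^2\le C_\kappa$, and
\begin{equation}\label{eq:U}
 \E U^+\le\xi+\frac{C_\kappa}\eps,\qquad
 \E U^-\le\lambda^{-1}\E e^{-\lambda(D+\xi)}\le\frac{C_\kappa\eta}\eps .
\end{equation}

\emph{The last $n$ periods.} Accept exactly the values above $v$, with the following exceptions. If $U>0$, reject the first $U$ values equal to $b$. If $U<0$, accept the first $|U|$ values equal to $a$. By \eqref{eq:U}, the error cost satisfies
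\[
 \eps\,\E R\le\eps(b-v)\E U^++\eps(v-a)\E U^-
 \le(b-a)\,\eta\Bigl(\frac{\log(1/\eta)}{8(1-2\kappa)}+C_\kappa\Bigr).
\]

\emph{The number of acceptances.} Let $Z'$ be the smaller of the numbers of arrivals equal to $a$ and to $b$ in the last $n$ periods. At most $(|U|-Z')^+$ of the planned exceptions fail to occur. Thus the total number $X$ of acceptances satisfies
\[
 \E|X-(\pi T-\xi)|\le1+\sqrt n+\eps n+\E(|U|-Z')^+ .
\]
Since $\eps^2n\to0$, the first three terms are $o(1/\eps)$. Both arrival counts are binomial with mean at least $Q^{1/2}/\eps$, so $\eps Z'\to\infty$ in probability. As $\eps U$ is bounded in $L^2$, the last term is also $o(1/\eps)$. Lemma~\ref{lem:rule} completes the proof.
\end{proof}

\subsection{Two distributions with the same support}

\begin{theorem}[The factors $1/2$ and $1$ are optimal]\label{thm:sharp}
For every $\tau\in(0,1)$, there are finite sets $K$ of arbitrarily large entropy, and distributions $F^-,F^+\in\calF$ with support $K$, such that, with $E:=\frac14\Ent(K)$,
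\[
 (1-\tau)E\le\calH_\infty(F^\pm)\le E,\qquad
 \Bbar_\infty(F^-)\le\bigl(\tfrac12+\tau\bigr)E,\qquad
 \Bbar_\infty(F^+)\ge(1-\tau)E .
\]
Consequently, \eqref{eq:intro} fails for every choice of $C$ if $1/2$ is increased or $1$ is decreased.
\end{theorem}

\begin{proof}
Choose $\kappa$, and then $\eta$, so small that
\[
 \frac1{2(1-2\kappa)}+\frac{4C_\kappa}{\log(1/\eta)}<\frac12+\tau .
\]
Start from the interval $[0,1]$. In each of $L$ rounds, split every current interval $[a,b]$ at $b-\eta(b-a)$. Let $K$ be the set of all endpoints. Each round adds the binary entropy of $\eta$ to the entropy of the lengths, so $E\ge\frac14L\eta\log(1/\eta)$.

Let $F^-$ give mass $\eps^j$ to each point created in round $j$, and divide the remaining mass equally between $0$ and $1$. As $\eps\downarrow0$, we have $\sigma^2\to1/4$ uniformly on $(0,1)$, so $\calH_\infty(F^-)\to E$. Each new point becomes negligible in mass relative to the endpoints of the interval it splits. Lemma~\ref{lem:atom} therefore applies to it. The intervals split in one round have total length $1$, so \eqref{eq:A} gives
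\[
 \limsup_{\eps\downarrow0}\Bbar_\infty(F^-)\le L\eta\Bigl(\frac{\log(1/\eta)}{8(1-2\kappa)}+C_\kappa\Bigr)<\bigl(\tfrac12+\tau\bigr)E .
\]
For each $L$, fix $\eps$ sufficiently small.

Finally, take $F^+:=F_{K,\delta}$ with $\delta^2=\tau/2$. Then $\calH_\infty(F^+)\ge(1-\tau/2)E$. By \eqref{eq:candidate-limit}, $\Bbar_\infty(F^+)\ge(1-\tau/2)E-C$, which is at least $(1-\tau)E$ for all large $L$. The last assertion follows by letting $T\to\infty$ and then $L\to\infty$.
\end{proof}

\end{document}
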